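# The price of dropping null symmetry in multiple testing with multivariate p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index modulated multiple testing combines dependent p-values by assuming that their joint null distribution is centrally symmetric. We study how much power remains without this assumption. The hypotheses are independent, a proportion $\varepsilon\to0$ is nonnull, the expected number of nonnulls diverges, and each hypothesis carries $K$ p-values. The false discovery rate must be at most $\alpha$ for every null copula and every nonnull distribution. Power is evaluated in Gaussian shift models with well-conditioned correlation matrices.

For fixed $K$, no procedure asymptotically gains more than $\alpha$ over Bonferroni merging followed by the Benjamini–Hochberg procedure. For $K=\varepsilon^{-\gamma+o(1)}$ and a common shift $\mu=\sqrt{2r\log(1/\varepsilon)}$, the boundary between trivial and full power is

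$$r=\min\{(\sqrt{1+\gamma}-\sqrt\gamma)^2,\ (1-\gamma/2)_+\}.$$

A randomized procedure with no tuning parameters and finite-sample validity attains this boundary. It improves on the boundary of every p-value merging function exactly when $\gamma>16/9$. When the components are in fact independent, $r$ stays below a constant less than $1/9$, and the number of hypotheses is large enough, the optimal power tends to $\min\{1,\alpha(1+\sqrt{2\pi}\,c)\}$, where $c^2=\lim\varepsilon^2K(e^{\mu^2}-1)\in(0,\infty)$.

## 1. Introduction

Large-scale studies often produce several measurements of evidence for each hypothesis. A gene may be tested for both expression and copy number, and a genetic variant may be tested against many traits. Each p-value is usually well calibrated on its own, while their joint null distribution is unknown. One would like to combine them and still control the false discovery rate (FDR) [4].

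Chi [5] developed FDR procedures for multivariate p-values whose components are independent under the null. Du and Zhang [7] removed independence for bivariate p-values. Their single-index modulated (SIM) procedure projects the two normal scores onto a line and estimates the null distribution of the projection from the whole collection of tests. Their most general method rests on assumption (N3) of [7], which says that $\mathbf p$ and $\mathbf 1-\mathbf p$ have the same null distribution. For a scalar statistic, symmetry gives finite-sample FDR control [2] and first-order oracle power in sparse location models [1]. Recent work treats local error rates under the same assumption [16, 17].

Another approach assumes nothing about dependence. It merges the p-values of each hypothesis by a function that is valid for every copula [14, 15], and then applies the Benjamini–Hochberg (BH) procedure. Such a function learns nothing about the copula from the other hypotheses. Its admissibility therefore does not limit a procedure that, like SIM, estimates the null from the data. Roquain and Verzelen [12] proved lower bounds for procedures that learn a null, but their unknown is the null distribution of a scalar statistic. Here every margin is known.

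Two questions follow.

(I) Can the power of SIM be retained without symmetry, given enough hypotheses?

(II) If not, can learning across hypotheses still beat all merging functions?

We answer both in sparse Gaussian shift models with well-conditioned correlations, for procedures that assume nothing about the nonnull distribution. The answer to (I) is no, already in the bivariate normal model that motivates SIM. The answer to (II) depends on the number $K$ of p-values per hypothesis. In terms of the signal boundary, it changes at $K=\varepsilon^{-16/9}$, where $\varepsilon$ is the nonnull proportion. For independent components and sufficiently weak shifts, we also find the exact limiting power.

The lower bounds come from a second model that has exactly the same data distribution and exactly uniform null margins, but in which many of the signals are null. Using two representations of one mixture is in the spirit of [12]. The difficulty here is to match $K$ entire margins at once, with a bound that does not depend on $K$. The matching upper bounds come from a mirror procedure that needs only a zero mean.

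Section 2 gives the model and two benchmarks. Section 3 bounds the power of all procedures. Section 4 constructs the new procedure, and Section 5 establishes its optimality. Section 6 discusses the scope of the results. Proofs are in Appendices A and B.

## 2. Overview of the testing problem

### 2.1. The two-groups model with an unknown copula

A *model* is a triple $\mathcal M=(\varepsilon,F_0,F_1)$. Here $0\le\varepsilon<1$, $F_0$ is a copula (a distribution on $[0,1]^K$ with uniform margins), and $F_1$ is any distribution on $[0,1]^K$. Independently for $i=1,\dots,m$, hypothesis $i$ is nonnull with probability $\varepsilon$. Its vector $\mathbf p_i$ is drawn from $F_1$ if it is nonnull and from $F_0$ otherwise. We write $E_0$ and $E_1$ for expectations under $F_0$ and $F_1$.

A procedure may use all the data and external randomization. Let $V$ and $S$ be its numbers of false and true rejections, let $R=V+S$, and let $m_1$ be the number of nonnulls. Define

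$$\mathrm{FDR}=E\frac{V}{R\vee1},\qquad \mathrm{Pow}=E\frac{S}{m_1\vee1}.$$

Fix $\alpha\in(0,1)$. A procedure is *valid* if $\mathrm{FDR}\le\alpha$ in every model. The *power envelope* $\Pi_m=\Pi_m(\mathcal M)$ is the supremum of the power at $\mathcal M$ over valid procedures, including those designed with knowledge of $\mathcal M$. Rejecting everything with probability $\alpha$ is valid, so limiting power $\alpha$ is trivial.

Write $\bar\Phi=1-\Phi$, $z_k=\bar\Phi^{-1}(p_k)$ and $\ell=\log(1/\varepsilon)$. We evaluate power under the following conditions, with $\Lambda\ge1$ fixed.

**(G1)** Under $F_0$, $\mathbf z\sim\mathcal N(\mathbf 0,\Sigma_0)$, where $\Sigma_0$ is a correlation matrix with eigenvalues in $[1/\Lambda,\Lambda]$.

**(G2)** Under $F_1$, $\mathbf z\sim\mathcal N(\boldsymbol\mu,\Sigma_1)$, where every $\mu_k\ge0$ and $\Sigma_1$ is a correlation matrix with eigenvalues at most $\Lambda$.

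A *common shift* means $\mu_1=\dots=\mu_K=\mu>0$. Unless stated otherwise, limits are taken along sequences with $\varepsilon\to0$ and $m\varepsilon\to\infty$.

### 2.2. Review of two existing procedures

*Merging.* A merging function is a measurable $M$ such that $F_0(M\le t)\le t$ for all $t\ge0$ and all copulas $F_0$. BH applied to $M(\mathbf p_1),\dots,M(\mathbf p_m)$ is valid by [4], and we call it a *merged BH procedure*. The choice $M=K\min_kp_k$ gives *Bonferroni–BH*.

*Mirroring a single index.* For statistics $T_1,\dots,T_m$, put

$$R(\tau)=\#\{i:T_i\ge\tau\},\qquad N(\tau)=\#\{i:T_i\le-\tau\}.\tag{2.1}$$

The rule of [2] rejects those $i$ with $T_i\ge\hat\tau$, where $\hat\tau$ is the least nonzero $|T_j|$ at which $1+N(\tau)\le\alpha R(\tau)$. It has FDR at most $\alpha$ when the statistics are independent and the null ones are symmetric about zero.

Take $T_i=\sum_kz_{ik}$, which for $K=2$ is equivalent to the SIM index with direction $\pi/4$. The rule then controls the FDR for every centrally symmetric $F_0$ and every $F_1$. Under (G1), (G2) and a common shift, its power tends to one if

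$$\liminf\frac{K^2\mu^2}{2\ell\,\mathbf 1^T\Sigma_0\mathbf 1}>1.\tag{2.2}$$

The argument is that of [1]. At $\tau=(2\ell\,\mathbf 1^T\Sigma_0\mathbf 1)^{1/2}$, we have $N(\tau)=o_P(m\varepsilon)$, while a fraction $1-o_P(1)$ of the nonnull statistics exceeds $\tau$.

## 3. Bounds on power without symmetry

The first result is nonasymptotic and allows any dependence under $F_1$. Suppose that $F_1$ has marginal densities $g_1,\dots,g_K$. For $\eta>0$, define

$$D_\eta=\{\mathbf p:\max_k\varepsilon g_k(p_k)\le\eta\},\qquad \sigma_\eta^2=\varepsilon^2\sum_{k=1}^K\int_0^1g_k^2\,\mathrm I\{\varepsilon g_k\le\eta\}.\tag{3.1}$$

When $\eta$ is small, no single p-value is convincing on $D_\eta$.

**Theorem 1.** *Assume (G1) and $0<\varepsilon\le1/2$. For every $\eta>0$, there is a model $\mathcal M'$ with the same data distribution as $\mathcal M$ such that, for every $m$ and every procedure,*

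$$\mathrm{Pow}_{\mathcal M}\le\{1+C\Lambda^3(\eta+\sigma_\eta)\}\,\mathrm{FDR}_{\mathcal M'}+F_1(D_\eta^c).$$

*Here $C$ is an absolute constant.*

The model $\mathcal M'$ does not depend on $m$. The bound therefore also applies, in the limit $m\to\infty$, to procedures that control the FDR only asymptotically at each fixed model. This is the kind of guarantee given in [7].

**Corollary 1.** *Fix $K$, assume (G1) and (G2), and let $B=F_1(\max_kz_k>\sqrt{2\ell})$. Then $\sup_m\Pi_m\le\alpha+B+o(1)$, while Bonferroni–BH has power at least $B-o(1)$.*

**Example.** Let $K=2$, with null correlation $\rho\in(-1,1)$ and common shift $\mu=\sqrt{2r\ell}$, where

$$(1+\rho)/2<r<1.$$

By (2.2), the single index has power tending to one. However, $B\to0$, so every valid procedure has power at most $\alpha+o(1)$.

The gap persists when the nonnull proportion is fixed, as in [7]. Given $\delta>0$, fix $\varepsilon$ small enough and let $m\to\infty$. The single index has limiting power at least $1-\delta$. Any procedure with asymptotic FDR control at every model has limiting power at most $\alpha+\delta$.

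**Remark 1.** The model $\mathcal M'$ is also sparse when $\varepsilon+\eta+\sigma_\eta$ is small. Its nonnull marginal densities are nonincreasing whenever the $g_k$ are. If $F_0$ and $F_1$ are exchangeable, its null copula can be taken exchangeable. Thus exchangeability, which improves merging functions [8], cannot replace central symmetry here.

## 4. Estimation and control of FDR for an additive index

Let

$$H=\sum_{k=1}^Ku_k(p_k),\qquad\text{where }\int_0^1u_k=0\text{ for each }k\text{ and }H\ge-1.\tag{4.1}$$

The index $H$ has mean zero under every copula, although it need not be symmetric. Dividing it by an independent uniform variable turns the equality $E_0H_+=E_0H_-$ into a comparison of the two tails.

**Method I.** Fix an index (4.1) and a constant $\kappa\ge1$.

(a) Draw independent uniform variables $U_i$ on $(0,1)$, and set $T_i=\{\kappa(H_i)_+-(H_i)_-\}/U_i$.

(b) With the counts (2.1), estimate the FDR at threshold $\tau\ge1$ by $\kappa\{1+N(\tau)\}/R(\tau)$.

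(c) Let $\mathcal T=\{|T_1|,\dots,|T_m|\}\cap[1,\infty)$. Reject those $i$ with $T_i\ge\hat\tau$, where

$$\hat\tau=\min\{\tau\in\mathcal T:\kappa(1+N(\tau))\le\alpha R(\tau)\},\qquad\min\emptyset=\infty.$$

The threshold is of the type introduced in [2]. Division by a uniform variable is the device behind the randomized Markov inequality [11].

**Method II.** Take the union of the rejections of Bonferroni–BH at level $\alpha/2$ and of Method I at level $\alpha/2$, the latter with $\kappa=1$ and

$$H=\frac1K\sum_{k=1}^K(p_k^{-1/2}-2).\tag{4.2}$$

**Theorem 2.** *Methods I and II are valid for all $m$ and $K$.*

## 5. Asymptotic optimality

Define

$$r_B(\gamma)=(\sqrt{1+\gamma}-\sqrt\gamma)^2,\qquad r^*(\gamma)=\min\{r_B(\gamma),(1-\gamma/2)_+\}.$$

The inequality $r_B(\gamma)\le1-\gamma/2$ is equivalent to $5\gamma\le4\sqrt{\gamma+\gamma^2}$, that is, to $\gamma\le16/9$. Hence

$$r^*(\gamma)=\begin{cases}(\sqrt{1+\gamma}-\sqrt\gamma)^2,&0\le\gamma\le16/9,\\ 1-\gamma/2,&16/9<\gamma<2,\\ 0,&\gamma\ge2.\end{cases}$$

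**Theorem 3.** *Assume (G1) and (G2), with $K=\varepsilon^{-\gamma+o(1)}$ and common shift $\mu=\sqrt{2r\ell}$, where $\gamma\ge0$ and $r>0$ are fixed.*

*(i) If $r<r^*(\gamma)$, then $\sup_m\Pi_m\le\alpha+o(1)$.*

*(ii) If $r>r^*(\gamma)$, then the power of Method II tends to one.*

*(iii) If $r<r_B(\gamma)$, then the power of every merged BH procedure tends to zero. If $r>r_B(\gamma)$, then the power of Bonferroni–BH tends to one.*

Thus, for $\gamma>16/9$ and $r^*<r<r_B$, Method II finds almost all signals and every merged BH procedure finds almost none. Both are valid under the same assumptions. With symmetry, (2.2) gives full power for all $r>0$ as soon as $\gamma>0$.

For a fixed shift, the requirements on $K$ are far apart.

**Corollary 2.** *Assume (G1) and (G2) with a fixed common shift $\mu>0$.*

*(i) If $K\varepsilon^2\to0$, then $\sup_m\Pi_m\le\alpha+o(1)$. If $K\varepsilon^2\to\infty$, then $\Pi_m\to1$.*

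*(ii) If $\limsup2\mu^2\ell^{-2}\log K<1$, then every merged BH procedure has power tending to zero. If $\liminf2\mu^2\ell^{-2}\log K>1$, then Bonferroni–BH has power tending to one.*

**Table 1.** Number of p-values per hypothesis for full power at a fixed common shift.

| Class of procedures | Requirement on $K$ |
|---|---|
| FDR control for symmetric nulls | order $\log(1/\varepsilon)$ suffices |
| FDR control for all copulas | threshold of order $\varepsilon^{-2}$ |
| Merged BH procedures | threshold $\exp\{(1+o(1))\log^2(1/\varepsilon)/(2\mu^2)\}$ |

When the components are independent, we can describe the transition in the middle row exactly. The same result describes the transition on the segment $r=1-\gamma/2$.

**Theorem 4.** *Assume (G1) and (G2) with $\Sigma_0=\Sigma_1=I$ and a common shift $\mu$, which may vary with $\varepsilon$. Suppose that*

$$\varepsilon^2K(e^{\mu^2}-1)\to c^2\in(0,\infty),\qquad\limsup\frac{\mu^2}{2\ell}<\frac19,\qquad m\varepsilon\min(1,\mu^2)\to\infty.$$

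*Then*

$$\Pi_m\longrightarrow\min\{1,\ \alpha(1+\sqrt{2\pi}\,c)\}.$$

*If $\alpha(1+\sqrt{2\pi}\,c)>1$, then Method I with a suitable index and a suitable $\kappa$ has power tending to one.*

**Remark 2.** The index in Theorem 4 is a centered average of truncated marginal likelihood ratios. It depends on $(\varepsilon,\mu)$, but its validity does not require these values to be correct. When the limit is below one, it is approached by running Method I at a higher level with a suitable probability. Such global randomization is of little practical use, as discussed in [5], and it serves here to show that the bound is exact.

## 6. Discussion

In the sparse bivariate normal model, dropping symmetry eliminates the gain of SIM over Bonferroni–BH, up to the trivial term $\alpha$. More hypotheses do not repair the loss, because it comes from a lack of identifiability. More p-values per hypothesis do repair it, but at a fixed shift their number must be polynomial in $1/\varepsilon$, where a logarithmic number sufficed under symmetry.

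Du and Zhang [7] also raised the question of which transformation should be used in the index. Theorem 3 gives an answer in the present setting: $p\mapsto p^{-1/2}$ attains the whole part of the boundary that Bonferroni–BH misses.

Our notion of validity places no restriction on $F_1$. The lower bounds do not cover procedures that rely on a support restriction such as condition (C5) of [7]. The symmetric benchmark in Section 2.2 needs no such restriction, so the comparison isolates the effect of symmetry. We have not determined the limiting power on the curve $r=r_B(\gamma)$ for $0<\gamma\le16/9$, or the exact constant in Theorem 4 for correlated components.

## Appendix A: Proofs of main results

We use the following known inequality (see [9]). If $\mathbf Z$ is Gaussian and its correlation matrix $\Gamma$ has norm at most $\Lambda$, then

$$\operatorname{Var}\sum_kf_k(Z_k)\le\Lambda\sum_k\operatorname{Var}f_k(Z_k).\tag{A.1}$$

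To see this, expand in Hermite polynomials. The terms of degree $n\ge1$ give a quadratic form in the entrywise power $\Gamma^{\circ n}$. The matrix $\Lambda I-\Gamma^{\circ n}=(\Lambda I-\Gamma)\circ\Gamma^{\circ(n-1)}$ is positive semidefinite by the Schur product theorem.

For a measurable set $D$, let $g_k^D$ be the density of the $k$th margin of the restricted measure $F_1|_D$.

**Lemma 1.** *Suppose that $|W|\le\omega$ and that, for each $k$, the function $E_0(W\mid p_k)-\varepsilon g_k^D(p_k)$ is almost everywhere constant. Then there is a model $\mathcal M'$ with the same data distribution as $\mathcal M$ such that, for every $m$ and every procedure,*

$$\mathrm{Pow}_{\mathcal M}\le\Big(1+\frac{2\omega}{1-\varepsilon}\Big)\mathrm{FDR}_{\mathcal M'}+F_1(D^c).$$

*Proof.* Put

$$b=\Big(1+\frac{2\omega}{1-\varepsilon}\Big)^{-1},\qquad w=b+\frac{b(\omega-W)}{1-\varepsilon}\in[b,1].$$

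Keep the data and relabel the hypotheses independently. An old null is declared null with probability $w(\mathbf p_i)$. An old nonnull is declared null with probability $b\,\mathrm I\{\mathbf p_i\in D\}$. All other hypotheses are declared nonnull.

The new null component is the measure $\nu=(1-\varepsilon)wF_0+\varepsilon bF_1|_D$. Its $k$th marginal density is

$$(1-\varepsilon)b+b\omega-bE_0(W\mid p_k)+b\varepsilon g_k^D(p_k),$$

which is constant. So $\nu$ is a positive multiple of a copula, and the new labels define a model $\mathcal M'$.

Under the old labels, write $S=S_D+S_{D^c}$ according to whether $\mathbf p_i\in D$. Condition on the data, the old labels and the rejection set. The expected number of rejected new nulls is at least $b(V+S_D)$. Therefore

$$\mathrm{FDR}_{\mathcal M'}\ge bE\frac{V+S_D}{(V+S)\vee1}\ge bE\frac{S_D}{S\vee1}\ge bE\frac{S_D}{m_1\vee1}.$$

Finally, $E\{S_{D^c}/(m_1\vee1)\}\le F_1(D^c)$. ∎

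The next lemma supplies $W$. It is proved in Appendix B.

**Lemma 2.** *Assume (G1). Let $d_1,\dots,d_K$ satisfy $E_0d_k(z_k)=0$, $|d_k|\le\eta$ and $\sum_kE_0d_k(z_k)^2\le\sigma^2$. Then there is a function $W$ with*

$$E_0(W\mid z_k)=d_k(z_k)\ \text{ for all }k,\qquad|W|\le4000\Lambda^3(\eta+\sigma).$$

**Proof of Theorem 1 and Remark 1.** Take $D=D_\eta$, and let $d_k=\varepsilon\{g_k^D-F_1(D)\}$, regarded as a function of $z_k$. We have $0\le g_k^D\le g_k\mathrm I\{\varepsilon g_k\le\eta\}$. Hence the $d_k$ are centered and bounded by $\eta$, and their variances sum to at most $\sigma_\eta^2$. Lemmas 1 and 2 give the theorem with $C=16000$.

The new nonnull proportion satisfies $\varepsilon'\le1-b(1-\varepsilon)$. Equality of the data margins gives $\varepsilon'g_k'=\varepsilon g_k+\varepsilon'-\varepsilon$, which proves the monotonicity claim. In the exchangeable case, average $W$ over all permutations of the coordinates. ∎

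**Proof of Corollary 1.** Take $\eta=1/\ell$ and $t=\sqrt{2\log(\eta/\varepsilon)}$. For $z_k\le t$,

$$\varepsilon g_k=\varepsilon e^{\mu_kz_k-\mu_k^2/2}\le\varepsilon e^{t^2/2}=\eta.$$

It follows that $F_1(D_\eta^c)\le B+K(\sqrt{2\ell}-t)=B+o(1)$. Also $\sigma_\eta^2\le K\varepsilon\eta\to0$. Theorem 1 gives the first claim.

For the second claim, it suffices to consider subsequences on which $B$ has a positive limit. Then $\{B+o_P(1)\}m\varepsilon$ nonnulls have Bonferroni p-values at most $K\bar\Phi(\sqrt{2\ell})=o(\varepsilon)$. With probability tending to one, BH rejects all of them. ∎

**Proof of Theorem 2.** Consider Method I. Under the null, $T$ has a density $f$ away from zero. Since $H_-\le1$, for $x\ge1$ we have

$$f(x)=\frac{\kappa E_0[H_+\mathrm I\{\kappa H\le x\}]}{x^2}\le\frac{\kappa E_0H_-}{x^2}=\kappa f(-x).\tag{A.2}$$

We now use the leave-one-out argument of [3]. Condition on the labels. Let $\tau_i$ be the threshold obtained after replacing $T_i$ by $|T_i|$, and let $N_{-i}$ be the count $N$ with hypothesis $i$ omitted. Then $\tau_i=\hat\tau$ when $T_i>0$, and neither $\tau_i$ nor $N_{-i}$ depends on the sign of $T_i$. By (A.2),

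$$\mathrm{FDR}\le\frac\alpha\kappa\sum_{i\text{ null}}E\frac{\mathrm I\{T_i\ge\tau_i\}}{1+N_{-i}(\tau_i)}\le\alpha E\sum_{i\text{ null}}\frac{\mathrm I\{T_i\le-\tau_i\}}{1+N_{-i}(\tau_i)}.$$

Suppose that $T_i\le-\tau_i$. At thresholds $\tau\le|T_i|$, the criterion defining $\tau_i$ reads $\kappa N(\tau)\le\alpha\{R(\tau)+1\}$. Hence $\tau_i$ equals the least $\tau^*\in\mathcal T$ satisfying this inequality, which does not depend on $i$. The last sum thus has at most $N(\tau^*)$ nonzero terms, each equal to $1/N(\tau^*)$. This proves $\mathrm{FDR}\le\alpha$.

Method II is valid because the false discovery proportion of a union is at most the sum of the two proportions. ∎

The next three lemmas concern power.

**Lemma 3.** *Let $H$ satisfy (4.1). Let $x>0$, possibly varying with $\varepsilon$, and put $\kappa=\max(1,1/x)$. Suppose that $m\varepsilon/\kappa\to\infty$ and*

$$F_1(H<x)\to0,\qquad\frac{E_1H_-}{x}\to0,\qquad\frac{E_0H_-}{\varepsilon x}\to a\in[0,\infty).$$

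*If $a>0$, suppose also that $E_0H^2=o(\varepsilon x^2)$. Then Method I at any fixed level above $a/(1+a)$ has power tending to one.*

*Proof.* Put $\tau=\kappa x\ge1$. Under the mixture,

$$\kappa P(T\le-\tau)=EH_-/x=\varepsilon\{a+o(1)\}.$$

Using $E_0H_+=E_0H_-$ and the bounds $(y-y^2)_+\le\min(y,1)\le y$ for $y\ge0$, we also get

$$P(T\ge\tau)=E\min(H_+/x,1)=\varepsilon\{1+a+o(1)\}.$$

By Chebyshev's inequality, $\kappa\{1+N(\tau)\}/R(\tau)\to a/(1+a)$ in probability. So, with probability tending to one, the criterion holds at the least element of $\mathcal T\cap[\tau,\infty)$. On that event, every $i$ with $T_i\ge\tau$ is rejected, and this includes every $i$ with $H_i\ge x$. ∎

**Lemma 4.** *If $\eta\to0$ and $F_1(D_\eta^c)\to0$, then the power of every merged BH procedure tends to zero.*

*Proof.* The measure $(\varepsilon/\eta)F_1|_{D_\eta}$ has marginal densities at most one. It can be completed to a copula by adding a suitably normalized product of the residual margins. Every merging function therefore satisfies

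$$F_1(M\le t)\le F_1(D_\eta^c)+\eta t/\varepsilon.\tag{A.3}$$

Let $j_0=4m\varepsilon/(1-\alpha)$. If $m_1\le2m\varepsilon$ and $R=j\ge j_0$, then at least $(1+\alpha)j/2$ nulls have $M\le\alpha j/m$. The number of such nulls is binomial with mean at most $\alpha j$. By Chernoff's bound, this event has probability at most $e^{-c_\alpha j}$ for some $c_\alpha>0$.

Summing over $j\ge j_0$ shows that $P(R\ge j_0)\to0$. With probability tending to one, all rejected hypotheses thus have $M\le4\alpha\varepsilon/(1-\alpha)$. Now apply (A.3). ∎

**Lemma 5.** *Assume (G2) with a common shift, and define $s_0$ by $K\bar\Phi(s_0)=\varepsilon/\ell$. Bonferroni–BH at any fixed level has power tending to one if $\mu-s_0\to\infty$ or $K\bar\Phi(s_0-\mu)\to\infty$. Moreover, $s_0^2\sim2\log(K/\varepsilon)$ and*

$$K\bar\Phi(s_0-\mu)\ge(\varepsilon/\ell)\exp(\mu s_0-\mu^2/2).\tag{A.4}$$

*Proof.* In both cases, $F_1(\max_kz_k\ge s_0)\to1$. In the second case, this follows by applying (A.1) and Chebyshev's inequality to the number of exceedances. Hence $\{1-o_P(1)\}m\varepsilon$ nonnulls have Bonferroni p-values at most $\varepsilon/\ell$, and BH rejects them with probability tending to one.

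The order of $s_0$ follows from the normal tail. Inequality (A.4) holds because the likelihood ratio $e^{\mu z-\mu^2/2}$ is increasing. ∎

In the remaining proofs, we use

$$s=\sqrt{2\log(K\ell)},\qquad\eta=\varepsilon\exp(\mu^2/2+\mu s).$$

With a common shift, these choices give

$$D_\eta=\{\max_kz_k\le\mu+s\},\qquad F_1(D_\eta^c)\le K\bar\Phi(s)\le1/\ell,\qquad\sigma_\eta^2\le\varepsilon^2Ke^{\mu^2}.\tag{A.5}$$

**Proof of Theorem 3.** We have

$$\eta=\varepsilon^{1-r-2\sqrt{r\gamma}+o(1)},\qquad\sigma_\eta^2\le\varepsilon^{2-\gamma-2r+o(1)}.$$

The first exponent has a positive limit exactly when $r<r_B$, and the second exactly when $r<1-\gamma/2$. Theorem 1 gives (i), and Lemma 4 gives the first half of (iii).

Now let $r>r_B$. If $\gamma=0$, then $\mu-s_0\to\infty$. If $\gamma>0$, the right side of (A.4) equals

$$\exp\big[\ell\{\gamma-(\sqrt{1+\gamma}-\sqrt r)^2+o(1)\}\big].$$

This diverges for $r$ slightly above $r_B$, and the left side of (A.4) increases with $r$. Lemma 5 completes (iii), and proves (ii) when $r>r_B$.

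It remains to treat $1-\gamma/2<r\le r_B$. In this case, $\gamma>16/9>r$. We apply Lemma 3 to the index (4.2).

For $u=p^{-1/2}$ with $p$ uniform,

$$E\min(u,\sqrt K)^2=1+\log K,\qquad E(u-\sqrt K)_+=K^{-1/2}.$$

By (A.1),

$$E_0H_-\le\{\Lambda(1+\log K)/K\}^{1/2}+K^{-1/2}=\varepsilon^{\gamma/2+o(1)}.$$

Under $F_1$, we count the coordinates above $2\mu$, a threshold familiar from sparse mixture detection [6]. Their expected number is $K\bar\Phi(\mu)=\varepsilon^{r-\gamma+o(1)}\to\infty$. By (A.1), the count is at least half its mean with probability tending to one. Each such coordinate has $p_k^{-1/2}\ge e^{\mu^2}$. Thus $F_1(H<x)\to0$ for

$$x=\tfrac12e^{\mu^2}\bar\Phi(\mu)-2=\varepsilon^{-r+o(1)}.$$

Since $x\to\infty$, eventually $\kappa=1$, and $E_1H_-/x\to0$. Finally,

$$E_0H_-/(\varepsilon x)\le\varepsilon^{\gamma/2+r-1+o(1)}\to0.$$

Lemma 3 applies with $a=0$. ∎

**Proof of Corollary 2.** If $K\varepsilon^2\to0$, then $\eta\to0$ and $\sigma_\eta\to0$, so Theorem 1 applies.

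If $K\varepsilon^2\to\infty$, take $H=K^{-1}\sum_k(1-2p_k)$ and $x=E_1H/2$, which is a positive constant. By (A.1), the variance of $H$ is at most $\Lambda/K$ under both $F_0$ and $F_1$. Lemma 3 applies with $a=0$.

In part (ii), the first condition gives $\eta\to0$, so Lemma 4 applies. The second condition makes (A.4) diverge, so Lemma 5 applies. ∎

**Proof of Theorem 4.** Write $\chi^2=e^{\mu^2}-1$.

*Step 1: truncation.* We first show that $\eta\to0$. When $\mu\ge1$, we have $\log K=2\ell-\mu^2+O(1)$. With $r=\mu^2/(2\ell)$,

$$\ell^{-1}\log\eta=-1+r+2\sqrt{2r(1-r)}+o(1).$$

The main term increases on $[0,1/9]$ and vanishes at $1/9$, so $\eta\to0$. When $\mu<1$, we have $\log K=2\ell+2\log(1/\mu)+O(1)$. Then $\mu s=O(\sqrt\ell)$, and again $\eta\to0$. In both cases, $s\ge\mu$ eventually.

Let $L(z)=e^{\mu z-\mu^2/2}\mathrm I\{z\le\mu+s\}$ and $u=L-E_0L$. Then $u\ge-1$, $|u|\le\eta/\varepsilon$, and

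$$E_0L=1-\bar\Phi(s),\qquad E_0L^2=E_1L=e^{\mu^2}\{1-\bar\Phi(s-\mu)\}.$$

The error terms satisfy $\bar\Phi(s)\le1/(K\ell)$ and $e^{\mu^2}\bar\Phi(s-\mu)\le\eta/(\varepsilon K\ell)$. Both are $o(\chi^2)$, because $K\chi^2\sim c^2/\varepsilon^2$. Hence

$$E_0u^2\sim\chi^2,\qquad E_1u\sim\chi^2,\qquad E_1u^2\le(\eta/\varepsilon)E_0u^2+\bar\Phi(s)=O(\eta\chi^2/\varepsilon).\tag{A.6}$$

By the Lindeberg theorem, $\sum_k\varepsilon u(z_k)$ converges in distribution under $F_0$ to $\mathcal N(0,c^2)$. Its second moment tends to $c^2$.

*Step 2: the bound on all procedures.* With $D=D_\eta$, independence gives $g_k^D=\Phi(s)^{K-1}L$, and $\Phi(s)^{K-1}\to1$. Put

$$d=\varepsilon\Phi(s)^{K-1}u,\qquad Y=\sum_kd(z_k).$$

Fix $\beta>0$, and let

$$\psi(y)=\omega_\beta\{2\Phi(y/\beta)-1\},\qquad\omega_\beta=\sqrt{\pi(c^2+\beta^2)/2}.$$

For standard normal $Z$, we have $E\psi'(cZ)=2\omega_\beta/\sqrt{2\pi(c^2+\beta^2)}=1$.

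Define $\bar\psi(y)=E_0\psi\{y+\sum_{k\ge2}d(z_k)\}$. Since $\psi'$ is bounded and Lipschitz, Step 1 implies

$$\zeta:=\sup_{|y|\le\eta}|\bar\psi'(y)-1|\to0.$$

The residual $d^*=d-\bar\psi(d)+E_0\psi(Y)$ is centered and is a $\zeta$-Lipschitz function of $d$. Therefore $|d^*|\le2\zeta\eta$ and $KE_0(d^*)^2\le\zeta^2KE_0d^2\to0$.

By Lemma 2, there is $W^*$ with $\sup|W^*|=o(1)$ and $E_0(W^*\mid z_k)=d^*(z_k)$ for all $k$. Set $W=\psi(Y)+W^*$. Then

$$E_0(W\mid z_k)=d(z_k)+E_0\psi(Y),\qquad|W|\le\omega_\beta+o(1).$$

Lemma 1 gives $\limsup\Pi_m\le\alpha(1+2\omega_\beta)$. Letting $\beta\downarrow0$ yields $\limsup\Pi_m\le\alpha(1+\sqrt{2\pi}\,c)$.

*Step 3: attainment.* Take $H=K^{-1}\sum_ku(z_k)$ and $x=(1-\delta)\chi^2$, with $\delta\in(0,1)$ fixed. By (A.6), $\operatorname{Var}_1H=O(\eta\varepsilon\chi^4)$, so $H/\chi^2\to1$ in $L^2(F_1)$. This gives $F_1(H<x)\to0$ and $E_1H_-/x\to0$.

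Step 1 and uniform integrability give $\varepsilon KE_0H_-\to c/\sqrt{2\pi}$. Consequently,

$$\frac{E_0H_-}{\varepsilon x}\to\frac1{(1-\delta)\sqrt{2\pi}\,c},\qquad\frac{E_0H^2}{\varepsilon x^2}=O(\varepsilon).$$

The assumption on $m$ ensures that $m\varepsilon/\kappa\to\infty$.

Let $\alpha_0=(1+\sqrt{2\pi}\,c)^{-1}$. By Lemma 3, Method I at any level $\alpha'\in(\alpha_0,1)$ has power tending to one, provided that $\delta$ is small enough. If $\alpha>\alpha_0$, take $\alpha'=\alpha$. Otherwise, run it with probability $\alpha/\alpha'$ and reject nothing with the remaining probability. This procedure is valid and has limiting power $\alpha/\alpha'$. Let $\alpha'\downarrow\alpha_0$. ∎

## Appendix B: Bounded functions with prescribed conditional means

We prove Lemma 2 by duality, a classical approach to problems with given margins [13]. For independent coordinates, the $L^1$ estimate that we need is of the type in [10]. The argument below handles dependent coordinates with a constant that is free of $K$.

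**Proof of Lemma 2.** Let $\mathbf Z\sim\mathcal N(\mathbf 0,\Sigma_0)$. It suffices to prove that, for all bounded measurable $u_1,\dots,u_K$,

$$\Big|\sum_kE\,u_k(Z_k)d_k(Z_k)\Big|\le4000\Lambda^3(\eta+\sigma)\,E\Big|\sum_ku_k(Z_k)\Big|.\tag{B.1}$$

Indeed, (B.1) makes $\sum_ku_k\mapsto\sum_kEu_kd_k$ a well-defined bounded functional on a subspace of $L^1(F_0)$. A Hahn–Banach extension is represented by some $W\in L^\infty(F_0)$ with the stated bound. Testing against functions of one coordinate gives $E(W\mid Z_k)=d_k(Z_k)$.

*Step 1: partial resampling.* Put $A=2\Lambda$ and $\lambda=1/A$. Write

$$\mathbf Z=\mathbf Y+\sqrt\lambda\,\boldsymbol\xi,\qquad\mathbf Z'=\mathbf Y+\sqrt\lambda\,\boldsymbol\xi',$$

where $\mathbf Y\sim\mathcal N(\mathbf 0,\Sigma_0-\lambda I)$ and $\boldsymbol\xi,\boldsymbol\xi'\sim\mathcal N(\mathbf 0,I)$ are independent.

The correlation matrix of $\mathbf Y$ has norm at most $A$. For bounded $f_k=f_k(Z_k,Z_k')$, conditioning on $\mathbf Y$ and applying (A.1) gives

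$$\operatorname{Var}\sum_kf_k\le A\sum_k\operatorname{Var}f_k.\tag{B.2}$$

The variables $Z_k$ and $Z_k'$ have correlation $1-\lambda$, so the Hermite expansion also gives

$$E\{f(Z_k)-f(Z_k')\}^2\ge2\lambda\operatorname{Var}f(Z_k).\tag{B.3}$$

Set

$$\Delta_k=u_k(Z_k)-u_k(Z_k'),\qquad Q=\Big(\sum_k\Delta_k^2\Big)^{1/2},\qquad q=EQ.$$

Given $\mathbf Y$, the $\Delta_k$ are independent and symmetric. Khintchine's inequality yields

$$q\le\sqrt3\,E\Big|\sum_k\Delta_k\Big|\le2\sqrt3\,E\Big|\sum_ku_k(Z_k)\Big|.\tag{B.4}$$

We will bound the left side of (B.1) by a multiple of $q$. Neither quantity changes when constants are added to the $u_k$, so we may assume that each $u_k(Z_k)$ has median zero. If $q=0$, then the $u_k$ are almost surely constant by (B.3), and there is nothing to prove. Otherwise, rescale so that $q=1/8$. Then $P(Q\ge1)\le1/8$.

*Step 2: small and large increments.* Let $X=\sum_kf_k$, where $0\le f_k\le1$, and let $t=EX$. By (B.2), $EX^2\le t^2+At$. The Cauchy–Schwarz and Paley–Zygmund inequalities give

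$$P(X>0)\ge\frac t{t+A},\qquad P(X\ge t/2)\ge\frac t{4(t+A)}.$$

First take $f_k=\min(\Delta_k^2,1)$. If $t\ge2A$, then $P(Q\ge1)\ge P(X\ge t/2)\ge1/6$, a contradiction. Hence

$$\sum_kE\min(\Delta_k^2,1)\le2A.\tag{B.5}$$

Next take $f_k=\mathrm I\{|\Delta_k|>y\}$ with $y\ge1$. Then $t/(t+A)\le P(Q>y)\le1/8$, so $t\le2AP(Q>y)$. Integrating over $y\ge1$ gives

$$\sum_kE(|\Delta_k|-1)_+\le2Aq=A/4.\tag{B.6}$$

*Step 3: the bounded part.* Let $v_k$ be $u_k$ clipped to $[-1/2,1/2]$. Its increment is at most $\min(|\Delta_k|,1)$ in absolute value. By (B.3) and (B.5),

$$\sum_k\operatorname{Var}v_k\le A^2.\tag{B.7}$$

Zero is a median of $v_k$, and a mean lies within one standard deviation of any median. So $Ev_k^2\le2\operatorname{Var}v_k$, and

$$\sum_kP(|u_k|>1/2)\le4\sum_kEv_k^2\le8A^2.\tag{B.8}$$

*Step 4: the remainder.* Let $e_k=u_k-v_k$. For $y>0$, each of the sets $\{e_k>y\}$ and $\{e_k<-y\}$ has probability at most $1/2$. Apply (B.3) to their indicators and integrate over $y$. This gives

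$$E|e_k(Z_k)-e_k(Z_k')|\ge\lambda E|e_k|.$$

The increment of $e_k$ is at most $|\Delta_k|$ in absolute value, and it vanishes when both $u_k(Z_k)$ and $u_k(Z_k')$ lie in $[-1/2,1/2]$. Therefore

$$|e_k(Z_k)-e_k(Z_k')|\le(|\Delta_k|-1)_++\mathrm I\{|u_k(Z_k)|>1/2\}+\mathrm I\{|u_k(Z_k')|>1/2\}.$$

By (B.6) and (B.8),

$$\sum_kE|e_k|\le A(A/4+16A^2)\le17A^3.\tag{B.9}$$

*Step 5: conclusion.* The $d_k$ are centered, so (B.7), (B.9) and the Cauchy–Schwarz inequality give

$$\Big|\sum_kEu_kd_k\Big|\le A\sigma+17A^3\eta\le136A^3(\eta+\sigma)\,q.$$

Combining this with (B.4) and $A=2\Lambda$ proves (B.1), because $136\cdot8\cdot2\sqrt3<4000$. ∎
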